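# A SHORT PROOF OF NURMINSKII'S CONVERGENCE THEOREM FOR THE QUASIGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

A step along a quasigradient of a nondifferentiable function may lower the function, however short the step is. For concave functions this causes little trouble, since a short step still reduces the distance to any given better point. For weakly concave functions with a general remainder, convergence is usually proved with considerably heavier tools.

Nurminskii [1] studied the quasigradient method with step multipliers that tend to zero and have a divergent sum, and with a return to the initial point whenever a step leaves a fixed compact upper level set. He proved that all its limit points are stationary if the function is weakly concave and takes finitely many values on its stationary set. He also required this set to be compact and the ratio of successive multipliers to tend to one.

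We show that the elementary distance argument suffices for this theorem, and that the last two requirements are not needed. Near a nonstationary point, a short step approaches one fixed better point, and so stays in a ball centered there. Finitely many such balls, added to an upper level set, form a set that the method eventually cannot leave. The proof uses nothing beyond the definitions and compactness.

**Definition 1** [1]. Let $E_n$ be Euclidean space. We call a continuous function $f:E_n\to E_1$ *weakly concave* if there are nonempty sets $M(x)\subset E_n$ and a function $r$ such that

$$f(y)-f(x)\le (g,y-x)+r(x,y)\qquad\text{for all } x,y\in E_n,\ g\in M(x), \tag{1}$$

and $r(x,y)=o(|y-x|)$ as $y\to x$, uniformly for $x$ in compact sets.

We may put $r(x,x)=0$. Then for each compact set $K$ and each $\eta>0$ there is $h>0$ such that

$$r(x,y)\le\eta|y-x|\qquad\text{for } x\in K,\ |y-x|\le h. \tag{2}$$

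The sets $M(x)$, $x\in K$, have a common bound. To see this, take the $h$ that corresponds to $\eta=1$. For $0\ne g\in M(x)$, substituting $y=x-hg/|g|$ in (1) gives

$$|g|\le 1+\frac{f(x)-f(y)}{h},$$

and $f$ is bounded on the closed $h$-neighborhood of $K$.

**Definition 2.** A *quasigradient* of $f$ at $x$ is a vector $g$ for which the inequality in (1) holds at $x$ with some remainder $o(|y-x|)$. The point $x$ is *stationary* if zero is a quasigradient there, that is, if

$$\limsup_{y\to x}\frac{f(y)-f(x)}{|y-x|}\le0. \tag{3}$$

The set of stationary points is denoted by $X^*$.

In [1] this set is written $\{x:0\in M(x)\}$, and the two descriptions agree. By (1), the inclusion $0\in M(x)$ implies (3). The converse is immediate when $M(x)$ consists of all quasigradients. It also holds for any smaller family with the separation property used in [1, inequality (9)]: if $0\notin M(x)$, there are a vector $e$ and a number $\kappa>0$ such that $(g,e)\ge\kappa$ for all $y$ near $x$ and all $g\in M(y)$. In that case (1), applied at the point $x+te$ with small $t>0$, gives $f(x+te)-f(x)\ge\kappa t-o(t)$, so that (3) fails.

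We turn to the problem of maximizing a weakly concave function $f$ over $E_n$. Fix an initial point $x^0$ and a number $\delta>0$, and write

$$G(a)=\{x:f(x)\ge a\},\qquad S=G(f(x^0)-\delta).$$

Our assumptions on $f$ are:

$$S\ \text{is compact}, \tag{4}$$

$$f(X^*)\ \text{contains no interval of positive length}. \tag{5}$$

At step $s$ the method chooses any $g^s\in M(x^s)$ and sets

$$y^s=x^s+\rho_sg^s,\qquad x^{s+1}=\begin{cases}y^s&\text{if } y^s\in S,\\ x^0&\text{if } y^s\notin S,\end{cases} \tag{6}$$

where

$$\rho_s>0,\qquad\rho_s\to0,\qquad\sum_{s=0}^\infty\rho_s=\infty. \tag{7}$$

A step with $y^s\notin S$ is called a *jump*.

**THEOREM.** *Let $f$ be weakly concave and let (4), (5) and (7) hold. Then the method (6) makes only finitely many jumps, the values $f(x^s)$ converge, and every limit point of $\{x^s\}$ belongs to $X^*$.*

This contains the result of [1], where it is assumed in addition that $X^*$ and all the sets $G(a)$ are compact, that $f(X^*)$ is finite, and that $\rho_{s+1}/\rho_s\to1$. Hypotheses such as (5) and (7) are familiar from later work; our contribution is the proof.

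The proof in [1] combines a lemma on averages of successive quasigradients with general convergence conditions established in [2]. Conditions of this kind are developed further in [3, 4]. A second approach relies on a general attractor theorem for iterative processes with a Clarke regular Lyapunov function [5]; see [6, Theorem 2.1] for a recent statement. A third approximates the interpolated iterates by solutions of a differential inclusion and proves a chain rule along these solutions [7, 8]. These approaches also reach classes of functions wider than ours. The Moreau envelope argument of Davis and Drusvyatskiy [9] is short and needs no condition like (5). However, it assumes a quadratic remainder in (1), which excludes even the smooth function $|x|^{3/2}$, and the convergence theorem derived from it in [10] uses square-summable steps.

We borrow two ideas. The first is to estimate the squared distance to a better point. This is the classical argument for convex problems [11, 12], and in [9] it is applied to the proximal point of the current iterate. The second is to show that the values converge, by considering a level that contains no stationary point, before examining the limit points. This is the standard non-escape argument; see [8, Section 3.3]. What we add is to keep the better point fixed throughout a ball, and to build an invariant set from finitely many such balls. Non-escape can then be checked on a single step, with no averaging, limiting trajectories, envelope or subdifferential calculus. The only estimate required is the following.

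**LEMMA.** *Let $f$ be weakly concave, let $x\notin X^*$, and let $U$ be a neighborhood of $x$. There exist an open ball $B$ with center $p$ and numbers $\gamma,\bar\rho>0$ such that $x\in B\subset U$ and*

$$|z+\rho g-p|^2\le|z-p|^2-\gamma\rho \tag{8}$$

*whenever $z\in B$, $f(z)\le f(x)+\gamma$, $g\in M(z)$ and $0<\rho\le\bar\rho$. In particular, $z+\rho g\in B$ under these conditions.*

**Proof.** Let $K\subset U$ be a closed ball centered at $x$, and let $L>0$ bound $|g|$ for $g\in M(z)$, $z\in K$. Since (3) fails, there is $\eta>0$ such that

$$f(p)-f(x)\ge4\eta|p-x|$$

for certain points $p\ne x$ arbitrarily close to $x$. Take $h$ from (2) for these $K$ and $\eta$. Fix one such point $p$, with $d=|p-x|$ so small that $2d\le h$ and

$$B=\{z:|z-p|<2d\}\subset K.$$

Put $\gamma=\eta d$. Then $x\in B$, and $r(z,p)\le2\gamma$ for all $z\in B$ by (2). For $z$ and $g$ as in the statement, (1) gives

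$$(g,p-z)\ge f(p)-f(z)-r(z,p)\ge4\gamma-\gamma-2\gamma=\gamma.$$

Hence

$$|z+\rho g-p|^2\le|z-p|^2-2\gamma\rho+L^2\rho^2,$$

and (8) holds with $\bar\rho=\gamma/L^2$. ∎

**Proof of the theorem.** All the points $x^s$ lie in the compact set $S$. The vectors $g^s$ are therefore bounded, and $|y^s-x^s|\to0$. We first establish the following assertion.

(∗) *Let $f(x^0)-\delta\le b<c$. If $f(x^s)\ge c$ for infinitely many $s$, then for all large $s$ there is no jump and $f(x^s)>b$.*

By (5), we can choose $a\in(b,c)$ outside $f(X^*)$. The level set $\{x:f(x)=a\}$ is compact, possibly empty, and contains no stationary point. Apply the lemma at each of its points with $U=\{x:f(x)>b\}$, and select finitely many of the resulting balls, $B_1,\dots,B_m$, that cover it. The set

$$V=\{x:f(x)>a\}\cup B_1\cup\dots\cup B_m$$

is open, and $G(a)\subset V\subset U\subset S$. We check that for all large $s$

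$$x^s\in V\quad\Longrightarrow\quad y^s\in V. \tag{9}$$

If $f(x^s)\ge a$, this holds because $V$ contains an $\varepsilon$-neighborhood of the compact set $G(a)$, while $|y^s-x^s|\to0$. If $f(x^s)<a$, then $x^s$ lies in some $B_i$. The lemma then gives $y^s\in B_i$, as soon as $\rho_s$ is below the least of the $m$ numbers $\bar\rho$.

Since $V\subset S$, a step with $y^s\in V$ is not a jump. By hypothesis the sequence visits $G(c)\subset V$ at arbitrarily late times. By (9), it therefore remains in $V\subset U$ from some time on and makes no more jumps. This proves (∗).

*The jumps are finite in number.* Otherwise $x^s=x^0$ infinitely often, and (∗) with $c=f(x^0)$, $b=c-\delta$ gives a contradiction.

*The values converge.* They are bounded. If they did not converge, any $b$ and $c$ with

$$\liminf_{s\to\infty} f(x^s)<b<c<\limsup_{s\to\infty} f(x^s)$$

would contradict (∗).

*Every limit point $x$ is stationary.* By the preceding step and continuity, $f(x^s)\to f(x)$. Suppose that $x\notin X^*$, and take $B,p,\gamma,\bar\rho$ from the lemma with $U=E_n$. Choose $N$ with $x^N\in B$, so large that for every $s\ge N$ there is no jump, $\rho_s\le\bar\rho$ and $f(x^s)\le f(x)+\gamma$. By (8) and induction, for every $s>N$ we have $x^s\in B$ and

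$$0\le|x^s-p|^2\le|x^N-p|^2-\gamma\sum_{k=N}^{s-1}\rho_k.$$

By (7) the right-hand side tends to $-\infty$. This contradiction proves the theorem. ∎

**Remark.** Before specializing to (6), Nurminskii describes the method with an arbitrary compact set $S\ni x^0$ and with jumps to any point of a nonempty compact set $A\subset S$, subject to

$$\min_A f>\beta:=\max_{\partial S}f.$$

The same proof covers this version, under (5) and (7). For any $b<c$, construct $V$ as above, covering only the part of the level set that lies in $S$. Then $G(a)\cap S\subset V\subset U$, and (9) holds as before. If $b>\beta$, the compact set $G(b)\cap S$ lies in the interior of $S$, so sufficiently late steps from $V\cap S$ are not jumps. The conclusion of (∗) thus holds for $\beta<b<c$, and the choice $c=\min_Af$ shows that the jumps are finite in number. After the last jump, (9) yields (∗) for all $b<c$. The last two steps of the proof are unchanged.

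## LITERATURE CITED

1. E. A. Nurminskii, "The quasigradient method for the solving of the nonlinear programming problems," Cybernetics, **9**, No. 1, 145–150 (1973).
2. E. A. Nurminskii, "Conditions for the convergence of the algorithms of nonlinear programming," Kibernetika, No. 6 (1972).
3. Yu. M. Ermoliev and V. I. Norkin, "Stochastic generalized gradient method for solving nonconvex nonsmooth stochastic optimization problems," Cybernetics and Systems Analysis, **34**, No. 2, 196–215 (1998).
4. E. Nurminski and N. Shamray, "Discrete time Lyapunov-type convergence conditions for recurrent sequences in optimization and subgradient method for weakly convex functions," in: Mathematical Optimization Theory and Operations Research (MOTOR 2019), Communications in Computer and Information Science, Vol. 1090, Springer (2019), pp. 294–303.
5. M. V. Solodov and S. K. Zavriev, "Error stability properties of generalized gradient-type algorithms," J. Optim. Theory Appl., **98**, 663–680 (1998).
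6. F. Atenas and M. Solodov, "Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity," arXiv:2611.35197 (2026).
7. M. Benaïm, J. Hofbauer, and S. Sorin, "Stochastic approximations and differential inclusions," SIAM J. Control Optim., **44**, 328–348 (2005).
8. D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic subgradient method converges on tame functions," Found. Comput. Math., **20**, 119–154 (2020); arXiv:1804.07795.
9. D. Davis and D. Drusvyatskiy, "Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions," arXiv:1802.02988 (2018).
10. X. Li, L. Zhao, D. Zhu, and A. M.-C. So, "Revisiting subgradient method: complexity and convergence beyond Lipschitz continuity," arXiv:2305.14161 (2023).
11. B. T. Polyak, "A general method for solving extremal problems," Dokl. Akad. Nauk SSSR, **174**, No. 1, 33–36 (1967).
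12. N. Z. Shor, Minimization Methods for Non-Differentiable Functions, Springer, Berlin (1985).
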